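# Sample Complexity of Sparse Autoencoders with Threshold Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to train a sparse autoencoder whose latents are switched on by thresholding, as in the JumpReLU architecture. The model has $K$ latents, its inputs lie in the unit ball of $\mathbb R^d$, and each active latent incurs a penalty $1/s$. We consider bounded weights, thresholds of order $s^{-1/2}$, and decoders of bounded cumulative coherence. When $d\gtrsim s^2\log K$, the number of samples needed to reach a fixed small excess risk is $Kd/s$, up to logarithmic factors. The upper bound improves on parameter counting by a factor of $s$. The lower bound holds for every learning algorithm, even one that knows the decoder and may return a threshold autoencoder of unlimited width. For fixed $s$, the minimax excess risk is $\sqrt{Kd/n}$ up to a factor $\sqrt{\log K}$, with no constraints on the weights. In contrast, ReLU autoencoders with bounded weights can be learned from a number of samples that does not depend on $d$.

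**Index Terms:** sparse autoencoders, dictionary learning, minimax rates, description length.

## I. Introduction

Sparse autoencoders are widely used to decompose the internal activations of neural networks into interpretable features [1], [2]. Like dictionary learning, they approximate a vector $x\in\mathbb R^d$ by a combination of a few of $K$ learned atoms. Dictionary learning finds the coefficients by solving an optimization problem for each input. An autoencoder computes them in a single learned layer, called the encoder.

Several common encoders decide whether a latent is active by comparing an affine function of $x$ with a fixed threshold.

- **ReLU encoders** [1], [2]. A coefficient grows continuously from zero once the threshold is crossed.
- **JumpReLU and weight-shared gated encoders** [3], [4]. A coefficient jumps to a positive value at the threshold. JumpReLU models are trained on squared error plus a penalty on the number of active latents.
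- **BatchTopK encoders** [5]. Latents compete across a batch during training, and a fixed threshold replaces the competition at test time.

The amount of data that sparse autoencoders require has been studied through empirical scaling laws [6]. Existing theory suggests two different answers. Parameter counting gives roughly $Kd$ samples, whereas sparse coding with optimally chosen coefficients admits bounds that are independent of $d$ [7], [8]. To our knowledge, it has been open which of these, if either, describes hard-threshold autoencoders. We show that neither does.

### A. Our Contributions

We identify $Kd/s$ as the sample complexity at fixed accuracy, up to logarithms, for the class defined in Section II. Since order $s$ latents can be active on each sample, this says that an average latent needs to fire about $d$ times.

The upper bound rests on a short description of the *loss* of an autoencoder, in which only about a $1/s$ fraction of the latents is recorded in full. The lower bound rests on two obstructions to one-layer encoding that do not depend on width. We also determine the dependence on the sample size for fixed $s$, and show that the dependence on $d$ disappears for ReLU encoders with bounded weights.

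### B. Connections with Existing Works

Generalization in dictionary learning was analyzed by Maurer and Pontil [7], Vainsencher, Mannor and Bruckstein [8], and Gribonval et al. [9]. Their bounds either have order $\sqrt{Kd/n}$ up to logarithms, or are dimension-free and grow with a bound on the coefficients. They concern optimal coefficients and do not cover a learned encoder. As in [8], we control the decoder through its cumulative coherence, although we allow this quantity to exceed one. The lower bounds of Jung, Eldar and Görtz [10] concern estimation of the dictionary. In our hard instances the dictionary is known.

Awasthi et al. [11] bound the Rademacher complexity of sparsely activated ReLU networks with scalar output. O'Neill, Gumran and Klindt [12] show that one encoding layer cannot recover all sparse codes of an overcomplete dictionary. Our Lemma A.3 gives a gap of this kind in the training objective, against all decoders and all widths. Recent work on identifiability [13] and on the population loss of simple autoencoders [14] addresses complementary questions.

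Bounding complexity through short randomized descriptions follows Daniely and Granot [15]. Our approximation of affine functions is the mistake-bound covering argument of Zhang [16]. The lower bound uses Bonami's fourth-moment induction [17]. It also uses the Kraft-sum and Jensen step of complexity-regularized estimation [18], which Soni et al. [19] applied to sparse factor models.

### C. Outline

Section II sets up the problem and states the general bounds. Section III applies them to three classes of encoders, and Section IV discusses what remains open. All proofs are in the appendix.

### D. Preliminaries

The letters $c,C$ denote positive absolute constants, and $C_B$ denotes a constant that depends only on $B$. We write $\Lambda=\log(2nKs)$ and $\|a\|_n^2=n^{-1}\sum_{t\le n}a_t^2$. We adopt the usual measurability conventions. Empirical minimizers may be replaced by arbitrarily accurate approximate minimizers.

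We use three facts. The first two are standard [20, Chs. 4 and 8].

**(F1)** Let $\Phi\in\mathbb R^{m\times d}$ have independent $N(0,1/m)$ entries. Fix a subspace of dimension $r$ and $\epsilon\in(0,1]$. If $m\ge C(r+\log(1/\delta))/\epsilon^2$, then with probability at least $1-\delta$, all $v,v'$ in the subspace satisfy
$$|\langle\Phi v,\Phi v'\rangle-\langle v,v'\rangle|\le\epsilon\|v\|\|v'\|.$$

**(F2)** Let $A\subset[0,1]^n$ and $\alpha\in(0,1]$. Suppose that for each $\epsilon\ge\alpha$, every $\epsilon$-separated subset of $A$ in $\|\cdot\|_n$ has log-cardinality at most $V/\epsilon^2$. Then, for independent random signs $\sigma_t$, Dudley's inequality gives
$$\mathbb E\sup_{a\in A}\frac1n\sum_t\sigma_ta_t\le C\Big(\alpha+\sqrt{V/n}\,\log(e/\alpha)\Big).$$

**(F3)** Fix $x_1,\dots,x_n$ in the unit ball and $\eta>0$. There is a set of at most $(2n+1)^{4B^2/\eta^2}$ affine functions, depending only on the unordered sample, with the following property. Every function $\langle w,x\rangle+b$ with $\|w\|,|b|\le B$ is within $\eta$ of one of them at all sample points.

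To prove (F3), start with the zero parameter vector. While some $x_t$ has error greater than $\eta$, add $\pm(\eta/2)(x_t,1)$, using the sign of the error. The squared distance to $(w,b)$ is initially at most $2B^2$ and falls by at least $\eta^2/2$ at each step. Counting the possible sequences of steps gives the bound.

## II. Problem Statement, Approach, and General Bounds

A *halfspace autoencoder* on $\mathbb R^d$ has the form
$$f(x)=D_0+\sum_{k\ge1}a_k(x)D_k,$$
with finitely many latents. Latent $k$ has an atom $D_k\in\mathbb R^d$, a halfspace $H_k$, and an arbitrary real function $a_k$ that vanishes outside $H_k$. The halfspace may be open, closed, empty or all of $\mathbb R^d$. The latent is *active* on $H_k$, and $N_f(x)$ is the number of latents active at $x$.

A *JumpReLU autoencoder* is the special case
$$u_k(x)=\langle w_k,x\rangle+b_k,\qquad H_k=\{u_k>0\},\qquad a_k=(u_k+\tau_k)\mathbf 1\{u_k>0\},$$
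where $\tau_k\ge0$. In the notation of [3], the pre-activation is $u_k+\tau_k$ and the threshold is $\tau_k$. Setting all $\tau_k=0$ gives a ReLU autoencoder.

Fix an integer $s\ge1$ and define the loss
$$\ell_f(x)=\min\Big\{1,\ \|x-f(x)\|^2+\frac{N_f(x)}s\Big\}.$$
This is the JumpReLU training objective, capped at the worst-case loss of the zero autoencoder. We observe $n$ independent samples from a distribution $P$ on the unit ball. The risk is $R(f)=\mathbb E_P\ell_f$, and $\widehat R(f)$ is its empirical version.

For $B\ge1$, let $\mathcal F_B$ consist of the JumpReLU autoencoders with $K$ latents that satisfy, for all $k\in[K]$,
$$\|w_k\|,\ |b_k|,\ \|D_0\|\le B,\qquad \|D_k\|\le1,\qquad \tau_k\le B/\sqrt s, \tag{1}$$
$$\sum_{l\in S}|\langle D_k,D_l\rangle|\le B\qquad\text{for all }S\subset[K]\text{ with }|S|\le s. \tag{2}$$
The threshold scale in (1) is the natural one: for orthonormal atoms, keeping a coefficient pays off exactly when it exceeds $1/\sqrt s$. Condition (2) bounds the cumulative coherence.

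For a comparison class $\mathcal F$, the minimax excess risk is
$$\mathcal E_n(\mathcal F)=\inf_{\hat f}\sup_P\Big[\mathbb ER(\hat f)-\inf_{f\in\mathcal F}R(f)\Big].$$
The infimum is over all learning rules, possibly randomized, that return a halfspace autoencoder. The returned autoencoder has no restriction on its width or weights.

**Theorem II.1.** *For all $K,d,s,n\ge1$ and every distribution $P$ on the unit ball,*
$$\mathbb E\sup_{f\in\mathcal F_B}|R(f)-\widehat R(f)|\le C_B\Lambda^2\sqrt{\frac Kn\Big(\frac ds+s\Big)}.$$
*Empirical risk minimization over $\mathcal F_B$ has expected excess risk at most twice this bound.*

**Theorem II.2.** *There is an absolute constant $C_0$ such that, if*
$$B\ge C_0,\qquad s\ge C_0,\qquad K\ge C_0s,\qquad d\ge C_0s^2\log(2K), \tag{3}$$
*then for every $n\ge1$,*
$$\mathcal E_n(\mathcal F_B)\ge c\min\Big\{1,\frac{Kd}{sn}\Big\}+\frac cs\min\Big\{1,\sqrt{\frac{Kd}n}\Big\}.$$

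Each term in Theorem II.2 comes from a family of distributions whose comparators share one fixed decoder. The whole difficulty therefore lies in learning the encoder. These comparators never reach the cap in the loss, so the lower bound also holds for the uncapped objective.

The condition on $d$ in (3) is forced, up to its logarithm and constant, when the decoder is overcomplete with unit atoms. By (2), fewer than $s$ entries in each row of the Gram matrix exceed $B/s$ in magnitude. Each row therefore has squared norm at most $B+KB^2/s^2$. The average squared row norm is at least $K/d$, so $K\ge2Bd$ implies $d\ge s^2/(2B^2)$.

## III. Implications for Specific Encoder Classes

### A. JumpReLU Encoders with Incoherent Decoders

**Corollary III.1** (Sample Complexity at Fixed Accuracy). *Assume (3), and let $\epsilon$ be smaller than a suitable absolute constant. The least $n$ for which $\mathcal E_n(\mathcal F_B)\le\epsilon$ satisfies*
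$$c\,\frac{Kd}{s\epsilon}\le n\le C_B\,\frac{Kd}{s\epsilon^2}\log^4\frac{Kd}\epsilon .$$
*Moreover, for every $n$,*
$$\sup_P\mathbb E\sup_{f\in\mathcal F_B}|R(f)-\widehat R(f)|\ge c\min\Big\{1,\sqrt{\frac{Kd}{sn}}\Big\}.$$

The sample complexity at fixed accuracy is thus $\widetilde\Theta(Kd/s)$. As a uniform deviation bound, Theorem II.1 is sharp up to logarithms in all of $K,d,s,n$.

Allowing more active latents *reduces* the number of samples needed. The dimension enters only through the on/off decisions of the latents, and these decisions affect the loss through averages over order $s$ terms.

### B. Unconstrained JumpReLU Encoders

Let $\mathcal F_\infty$ be the class of all JumpReLU autoencoders with $K$ latents.

**Corollary III.2** (Minimax Rate at a Fixed Penalty). *Suppose that $s,K,d$ satisfy (3) and $n\ge Kd$. Then*
$$\frac cs\sqrt{\frac{Kd}n}\le\mathcal E_n(\mathcal F_\infty)\le C\sqrt{\frac{Kd\log(2K)}n}.$$

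The upper bound is ordinary parameter counting. The lower bound shows that, for a fixed penalty, no choice of regularizer, optimizer or width improves on it by more than a factor of order $\sqrt{\log K}$.

### C. ReLU Encoders

Let $\mathcal R_B$ be the class of ReLU autoencoders with $K$ latents that satisfy (1). We do not impose (2).

**Proposition III.3** (Dimension-Free Learning without Jumps). *Minimize $\widehat R$ over $\mathcal R_B$, and then lower every encoder bias by $(2/s)(Ks^2/n)^{1/4}$. In every dimension, the resulting autoencoder $\hat f$ satisfies*
$$\mathbb ER(\hat f)-\inf_{f\in\mathcal R_B}R(f)\le C_B\Lambda\Big(\frac{Ks^2}n\Big)^{1/4}.$$

The objective and weight bounds are the same as in Theorem II.2, so the dependence on $d$ there is caused by the jump. A jump lets an encoder with small weights act on coordinates of negligible size. These coordinates can indicate which atoms to use, and learning to read them is expensive.

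## IV. Discussion and Conclusions

### A. Joint Dependence on Accuracy and Sparsity

Up to logarithms, our minimax bounds match when the accuracy is fixed and when $s$ is fixed. They do not match when both vary, and we leave open whether $\mathcal E_n(\mathcal F_B)$ has order $\sqrt{Kd/(sn)}$ throughout. The lower bounds are worst-case statements, and the constant $C_0$ produced by our proof is very large.

### B. Coherent Decoders

It would be useful to replace (2) by a bound on the operator norm of every set of $s$ atoms, which would allow $s\gg\sqrt d$ in overcomplete models. The proof of Theorem II.1 needs the stronger condition only to estimate the quadratic term in (7).

### C. TopK Encoders?

In a per-example TopK encoder [6], the active region of a latent need not be a halfspace, so our theorems do not apply. A sufficiently wide Top-1 encoder can perform nearest-neighbor lookup. An analogue of Lemma A.3 for this architecture would therefore have to restrict the width.

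## Appendix

### A. Proof of Theorem II.1

We use the following description-length bound, proved in Appendix F.

**Lemma A.1.** *Fix $x_1,\dots,x_n$ in the unit ball and $\epsilon\in[1/n,1]$, and let $m=\lceil C(s+\Lambda)/\epsilon^2\rceil$. To each $\Phi\in\mathbb R^{m\times d}$ one can assign a set $\mathcal C(\Phi)\subset\mathbb R^n$ such that*
$$\log|\mathcal C(\Phi)|\le C_BK(d/s+s)\Lambda^2/\epsilon^2$$
*and the following holds. For each $f\in\mathcal F_B$, with probability at least $1/2$ over Gaussian $\Phi$, the vector $(\ell_f(x_t))_t$ is within $C_B\epsilon$ of $\mathcal C(\Phi)$ in $\|\cdot\|_n$.*

Take a finite family of loss vectors whose pairwise distances exceed twice the radius in the lemma. By averaging, some $\Phi$ succeeds for at least half of them. These vectors are approximated by distinct elements of $\mathcal C(\Phi)$, so the family has at most $2|\mathcal C(\Phi)|$ members.

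Thus (F2) applies with $V=C_BK(d/s+s)\Lambda^2$ and $\alpha=\min\{1,C_B/n\}$. Symmetrization gives the uniform bound, and the statement about empirical risk minimization follows from it. ∎

### B. Proof of Theorem II.2

We build two small problems on which one encoding layer has a provable limitation. We then place many independent copies of each in $\mathbb R^d$.

#### 1) Embedding Many Copies

A *template* in $\mathbb R^q$ is a list of pairs of vectors $(o_k,\nu_k)$, $k\le K_0$, with $o_k\ne0$. Each offset vector $\beta\in\mathbb R^{K_0}$ defines a halfspace autoencoder
$$F_\beta(v)=\sum_k o_k\mathbf 1\{\langle\nu_k,v\rangle+\beta_k>0\}.$$

**Lemma A.2.** *Assume (3), $q\le64s$ and $K_0\le K$. Suppose that each $o_k$ has norm at most $B/\sqrt s$ and is orthogonal to all but at most $B-1$ of the vectors $o_l$. Let $\mathcal V\subset\mathbb R^q$ be a finite set of vectors of norm at most $1/2$, let $\iota>0$, and put*
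$$M=\lfloor K/K_0\rfloor(\lfloor d/2\rfloor-2).$$
*There are injective affine maps $X_1,\dots,X_M:\mathbb R^q\to\mathbb R^d$ with disjoint images that send $\mathcal V$ into the unit ball and have two properties.*

*(a) For every halfspace autoencoder $f$ and every $i$, there is a halfspace autoencoder $f_i$ on $\mathbb R^q$ with $\ell_{f_i}(v)\le\ell_f(X_i(v))$ for all $v$.*

*(b) For all offset vectors $\beta^1,\dots,\beta^M$, some $f\in\mathcal F_B$ satisfies $\ell_f(0)=0$ and*
$$|\ell_f(X_i(v))-\ell_{F_{\beta^i}}(v)|\le\iota\qquad(i\le M,\ v\in\mathcal V).$$

*Proof.* Put $G=\lfloor K/K_0\rfloor$, $J=\lfloor d/2\rfloor-2$ and $d'=\lceil d/2\rceil$. Draw independent uniformly random linear isometries $U_1,\dots,U_G:\mathbb R^q\to\mathbb R^{d'}$. For unit vectors $a,a'$ and $g\ne g'$,
$$\Pr\big(|\langle U_ga,U_{g'}a'\rangle|>1/s\big)\le2e^{-d'/(2s^2)}.$$
By (3) and a union bound, we can fix the isometries so that the unit vectors $U_go_k/\|o_k\|$ with different indices $g$ have inner products at most $1/s$ in magnitude. These vectors, padded with zeros, are our atoms. They satisfy (2), because atoms with the same $g$ contribute at most $B-1$ and all others contribute at most $1$.

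Choose distinct unit vectors $\psi_1,\dots,\psi_G\in\mathbb R^2$, and choose $\zeta>0$ with $4\zeta^2\le\min\{\iota,1\}$. For $i=(g,j)\in[G]\times[J]$, set
$$X_i(v)=(U_gv,\ \zeta\psi_g,\ \zeta e_j)\in\mathbb R^{d'}\times\mathbb R^2\times\mathbb R^J.$$

For (a), let $f_i(v)$ be $U_g^\top$ applied to the first block of $f(X_i(v))$. Affine preimages of halfspaces are halfspaces. The number of active latents is unchanged, and the projection cannot increase the error.

For (b), write $x=(x',x'',x''')$ and give latent $(g,k)$ the affine function
$$\langle U_g\nu_k,x'\rangle+\zeta^{-1}\sum_j\beta_k^{(g,j)}x'''_j+A\big(\zeta^{-1}\langle\psi_g,x''\rangle-1\big).$$
At $X_{(g,j)}(v)$ this equals $\langle\nu_k,v\rangle+\beta_k^{(g,j)}$. For large $A$, it is negative at $0$ and at every $X_{(g',j)}(v)$ with $g'\ne g$ and $v\in\mathcal V$.

Take $u_{(g,k)}$ to be a small positive multiple of this function, and put $\tau_{(g,k)}=\|o_k\|$. Set $D_0$ and all unused latents to zero. The multiplier does not affect the active sets. As it tends to zero, (1) holds and $f(X_i(v))$ tends to $(U_gF_{\beta^i}(v),0,0)$. The last two blocks add $2\zeta^2\le\iota/2$ to the squared error, which proves (b). ∎

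#### 2) A Constant Gap at Every Width

Let $\omega$ be uniform on $\{\pm1\}^q$. Obtain $\xi$ by setting each coordinate of $\omega$ to zero independently with probability $2/3$. Let $Q$ be the equal mixture of the laws of $\omega/(2\sqrt q)$ and $\xi/(2\sqrt q)$.

**Lemma A.3.** *If $q\ge32s$, every halfspace autoencoder $F$ on $\mathbb R^q$ has $\mathbb E_Q\ell_F\ge1/60$.*

*Proof.* We suppress the factor $1/(2\sqrt q)$ in the arguments of $\ell_F$, $N_F$ and the halfspaces. Put $L_1=\mathbb E\ell_F(\omega)$ and $L_2=\mathbb E\ell_F(\xi)$.

For a function $\varphi$ on the cube, let $(\mathsf T\varphi)(\xi)=\mathbb E[\varphi(\omega)\mid\xi]$. We first show that
$$\mathbb E(\mathsf T\varphi)^4\le(\mathbb E\varphi^2)^2. \tag{4}$$
Write $\varphi=\varphi_0+\omega_q\varphi_1$, so that $\mathsf T\varphi=\mathsf T\varphi_0+\xi_q\mathsf T\varphi_1$. Then
$$\mathbb E(\mathsf T\varphi)^4=\mathbb E(\mathsf T\varphi_0)^4+2\,\mathbb E\big[(\mathsf T\varphi_0)^2(\mathsf T\varphi_1)^2\big]+\tfrac13\mathbb E(\mathsf T\varphi_1)^4.$$
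By Cauchy–Schwarz and induction on $q$, this is at most $(\mathbb E\varphi_0^2+\mathbb E\varphi_1^2)^2$, which proves (4).

Let $T=\{\omega:\ell_F(\omega)<1\}$ and $p_k=\Pr(\omega\in H_k\cap T)$. Then
$$\Pr(\omega\notin T)\le L_1,\qquad\sum_kp_k\le sL_1.$$
Call $\xi$ *good* if $\Pr(\omega\notin T\mid\xi)\le1/4$. By Markov's inequality, $\xi$ fails to be good with probability at most $4L_1$.

Given $\xi$, the vector $\omega-\xi$ has a symmetric distribution. A halfspace containing $\xi$ therefore contains $\omega$ with conditional probability at least $1/2$. If $\xi$ is good and lies in $H_k$, it follows that $\Pr(\omega\in H_k\cap T\mid\xi)\ge1/4$. Markov's inequality and (4) now give
$$\Pr(\xi\text{ is good and }\xi\in H_k)\le256p_k^2.$$

Let $S=S(\xi)$ be the set of latents active at $\xi$ if $\xi$ is good and $\ell_F(\xi)<1$, and let $S=\emptyset$ otherwise. The entropy of a Bernoulli($p$) variable, in nats, is at most $p\log(1/p)+p\le2\sqrt p$. Hence
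$$\mathrm{Ent}(S)\le32\sum_kp_k\le32sL_1,\qquad\mathbb E|S|\le sL_2. \tag{5}$$
Neither bound involves the width.

For a fixed set $A$ of latents, let $\Pi_A$ be the orthogonal projection onto the span of $D_0$ and $\{D_k:k\in A\}$. Let $\gamma$ be an independent standard Gaussian vector. Since $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a$,
$$\mathbb Ee^{\|\Pi_A\xi\|^2/4}=\mathbb Ee^{\langle\Pi_A\gamma,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi_A\gamma\|^2/4}\le e^{(|A|+1)/2}.$$
Weighting by the law of $S$ gives
$$\mathbb E\sum_A\Pr(S=A)\,e^{\|\Pi_A\xi\|^2/4-(|A|+1)/2}\le1.$$
Keep only the term $A=S(\xi)$ and apply Jensen's inequality. With (5), this yields
$$\mathbb E\|\Pi_S\xi\|^2\le4\,\mathrm{Ent}(S)+2\mathbb E|S|+2\le128sL_1+2sL_2+2.$$

Every good $\xi$ satisfies
$$\ell_F(\xi)\ge\frac{\|\xi\|^2-\|\Pi_S\xi\|^2}{4q}.$$
Indeed, if the loss is below one, the reconstruction lies in the range of $\Pi_S$. Otherwise the inequality holds because its right side never exceeds $1/4$. Using $\mathbb E\|\xi\|^2=q/3$ and $q\ge32s$, we obtain
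$$L_2\ge\frac1{12}-L_1-\frac{128sL_1+2sL_2+2}{4q}\ge\frac1{12}-2L_1-\frac{L_2}{64}-\frac1{64}.$$
Thus $2(L_1+L_2)\ge13/192>1/15$, as required. ∎

We now prove the first term of the theorem. Put $r=2^{14}$ and $q=r\lceil32s/r\rceil$, so that $32s\le q\le64s$ when $C_0$ is large. Split the coordinates into $q/r$ groups of size $r$.

The template has one latent for each group and each nonzero pattern in $\{0,\pm1\}^r$. Its vector $o_k$ is that pattern, supported on that group and divided by $2\sqrt q$, and $\nu_k=0$. Then $K_0\le Cs$ and $\|o_k\|\le12/\sqrt s$, and each $o_k$ is orthogonal to all but at most $3^r$ of the template vectors. Lemma A.2 therefore applies to the support of $Q$, with $M\ge cKd/s$.

For each $v$ in this support, offsets $\pm1$ can select the pattern of $v$ in every group. The reconstruction is then exact, and the loss is at most $q/(rs)\le1/256$.

Draw $v_1,\dots,v_M$ independently from $Q$, and put $\pi=\min\{1/M,1/(2n)\}$. Let $P$ give mass $\pi$ to each $X_i(v_i)$ and the remaining mass to $0$. By Lemma A.2(b),
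$$\inf_{f\in\mathcal F_B}R(f)\le M\pi(1/256+\iota).$$

Copy $i$ is absent from the sample with probability $(1-\pi)^n\ge1/2$. On that event, $v_i$ still has law $Q$ and is independent of the learner's output. Lemmas A.2(a) and A.3 give $\mathbb ER(\hat f)\ge M\pi/120$, where the expectation includes the $v_i$. Taking $\iota$ small, we conclude that
$$\mathcal E_n(\mathcal F_B)\ge\frac{M\pi}{240}\ge c\min\Big\{1,\frac{Kd}{sn}\Big\}.$$

#### 3) A Four-Point Problem with Two Competing Encoders

Take $s\ge3200$ and $\rho=20/\sqrt s$. Consider the four points of $\mathbb R^2$
$$0,\qquad v_0=\rho(1,0),\qquad v_\pm=\rho(1,\pm1),$$
all of norm at most $1/2$. For $\eta\in(0,1/2]$ and $\theta\in\{\pm1\}$, let $Q_\theta$ give them masses $2/3$, $1/6$ and $(1\pm\theta\eta)/12$, respectively.

**Lemma A.4.** *For every halfspace autoencoder $F$ on $\mathbb R^2$, there is a sign $\sigma=\sigma(F)$ such that, for both values of $\theta$,*
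$$\mathbb E_{Q_\theta}\ell_F\ge\frac1s\Big(\frac13+\frac{1+\sigma\theta\eta}{12}\Big). \tag{6}$$
*A single template with six latents attains equality for either sign $\sigma$, with suitable offsets.*

*Proof.* The right side of (6) is at most $1/(2s)$, and every point has mass at least $1/24$. We may therefore assume that all four losses are below $12/s$. The cap is then inactive, and all reconstruction errors are below $\delta=\sqrt{12/s}$.

We may also assume that no latent is active at $0$, since otherwise the risk is at least $2/(3s)$. Thus $\|D_0\|<\delta$. Because $\rho>2\delta$, each of $v_0,v_+,v_-$ has at least one active latent.

Suppose that each has exactly one. A halfspace containing the midpoint $v_0$ contains an endpoint, say $v_+$. The vectors $F(v_0)-D_0$ and $F(v_+)-D_0$ are then multiples of the same atom. Hence the matrix $[v_0\ v_+]$ is within $2\sqrt2\,\delta<10/\sqrt s$ of a singular matrix in operator norm. This is impossible, because its least singular value is $\rho(\sqrt5-1)/2>12/\sqrt s$.

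One of the three points therefore has at least two active latents. If it is $v_0$, the risk is at least $1/(2s)$. If it is $v_\sigma$, then (6) holds with that sign.

For attainment, let $\nu_\pm=(2,\pm1)/\rho$. For a given $\sigma$, use the following three latents:

- output $v_0$ on $\{\langle\nu_\sigma,v\rangle>3/2\}$;
- output $v_\sigma-v_0$ on $\{\langle\nu_\sigma,v\rangle>5/2\}$;
- output $v_{-\sigma}$ on $\{\langle\nu_{-\sigma},v\rangle>5/2\}$.

All four points are reconstructed exactly. The numbers of active latents at $0,v_0,v_{-\sigma},v_\sigma$ are $0,1,1,2$. The template contains both triples, and negative offsets switch off the unused triple. ∎

This template has $\|o_k\|\le29/\sqrt s$, so Lemma A.2 applies with $M\ge cKd$. For $\theta\in\{\pm1\}^M$, let $P_\theta$ choose $i$ uniformly, draw $v\sim Q_{\theta_i}$, and output $X_i(v)$.

The comparator uses the sign $-\theta_i$ in copy $i$. Put $\hat\theta_i=-\sigma(\hat f_i)$. By Lemmas A.2 and A.4, the excess risk is at least
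$$\frac\eta{6sM}\sum_i\mathbf 1\{\hat\theta_i\ne\theta_i\}-\iota.$$

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their sample laws is
$$\frac nM\cdot\frac\eta6\log\frac{1+\eta}{1-\eta}\le\frac{2n\eta^2}{3M}.$$
Choose $\eta=\frac12\min\{1,\sqrt{M/n}\}$. Pinsker's inequality bounds the total variation distance by $1/\sqrt{12}<1/3$. Under a uniform prior on $\theta$, each $\hat\theta_i$ therefore errs with probability at least $1/3$. Letting $\iota\to0$ gives $\mathcal E_n(\mathcal F_B)\ge\eta/(18s)$, which is the second term of the theorem. Averaging the two lower bounds completes the proof. ∎

### C. Proof of Corollary III.1

Under (3) we have $s\le d/s$, so the bounds on $n$ follow from Theorems II.1 and II.2.

For the uniform deviation, apply Lemma A.2 with $q=K_0=s$, $o_k=e_k/\sqrt s$, $\nu_k=0$ and $\mathcal V=\{0\}$. Switching all latents off gives loss zero, and switching all on gives loss one. The losses of $\mathcal F_B$ thus approximate, within $\iota$, every binary labeling of $M\ge cKd/s$ points.

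Let $P$ be uniform on these points, and let $\widehat P_i$ be the empirical frequencies. The expected uniform deviation is at least
$$\frac12\sum_i\mathbb E\big|\widehat P_i-1/M\big|-2\iota\ge c\min\{1,\sqrt{M/n}\}-2\iota,$$
by the standard estimate for the mean absolute deviation of a binomial variable. Let $\iota\to0$. ∎

### D. Proof of Corollary III.2

The lower bound follows from $\mathcal F_B\subset\mathcal F_\infty$.

For the upper bound, the class has $p=K(2d+2)+d$ parameters. Suppose that its losses pseudo-shatter $m\ge p$ points. By Sauer's lemma, there are at most $(em/(d+1))^{K(d+1)}$ joint activation patterns on these points.

For a fixed pattern, comparing a loss with its witness amounts to taking the sign of a polynomial of degree at most four in the parameters. Such polynomials have at most $2(8em/p)^p$ joint sign patterns [21, Thm. 8.3]. Comparing the product of the two counts with $2^m$ gives $m\le CKd\log(2K)$.

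A $[0,1]$-valued class of pseudo-dimension $V$ has expected uniform deviation at most $C\sqrt{V/n}$. This follows by applying the VC bound [20, Ch. 8] to its subgraphs. Empirical risk minimization therefore attains the stated rate. ∎

### E. Proof of Proposition III.3

Let $\epsilon=(Ks^2/n)^{1/4}$ and $\eta=\epsilon/s$. We may assume $\Lambda\epsilon\le1$.

Lowering each ReLU pre-activation at a point by an amount in $[0,2\eta]$ increases the loss by at most $4\epsilon$. Indeed, if the original loss is below one, fewer than $s$ latents are active. The active set can only shrink, and the output moves by at most $2\eta s$. For a fixed count, the loss is 2-Lipschitz in the output.

Write $f^-$ for $f$ with all encoder biases lowered by $2\eta$. With an independent second sample $(x'_t)$, the expected excess risk is at most
$$\mathbb E\sup_{f\in\mathcal R_B}\big[R(f^-)-\widehat R(f)\big]\le\mathbb E\sup_{f\in\mathcal R_B}\frac1n\sum_t\big[\ell_{f^-}(x'_t)-\ell_f(x_t)\big].$$

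Apply (F3) to the combined sample, obtaining approximations $\tilde u_k$. Let $\tilde f$ have pre-activations $\tilde u_k-\eta$ and the decoder of $f$. At all $2n$ points,
$$\ell_{f^-}-4\epsilon\le\ell_{\tilde f}\le\ell_f+4\epsilon.$$
The family of all $\tilde f$ is unchanged by swapping $x_t$ and $x'_t$. The excess risk is therefore at most
$$8\epsilon+\mathbb E\sup_{\tilde f}\frac1n\sum_t\sigma_t\big[\ell_{\tilde f}(x'_t)-\ell_{\tilde f}(x_t)\big].$$

Fix one of the finitely many approximate encoders, and let $\delta\in[1/n,1]$. For each decoder, a Gaussian $\Phi$ with $\lceil C\Lambda/\delta^2\rceil$ rows preserves the squared norms of all inputs, residuals and decoder vectors within a factor $1\pm\delta$, with probability at least $1/2$. The losses are then determined within $C\delta$ by $\Phi D_0,\dots,\Phi D_K$, each rounded to Euclidean accuracy $\delta/(CBK)$. This takes $C_BK\Lambda^2/\delta^2$ bits. The packing argument of Appendix A and (F2) bound the expected supremum over decoders by $C_B\Lambda^2\sqrt{K/n}$.

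Each such supremum changes by at most $2/n$ when one sign changes. The logarithm of the number of approximate encoders is at most $C_BKs^2\Lambda/\epsilon^2$. By the bounded differences inequality, maximizing over them adds at most $C_B\sqrt{Ks^2\Lambda/(\epsilon^2n)}=C_B\sqrt\Lambda\,\epsilon$. The total is at most $C_B\Lambda\epsilon$. ∎

### F. Proof of Lemma A.1

We describe the continuous part of every latent coarsely, and the discontinuous part of a random subset of the latents in full.

#### 1) Separating the Jumps

Fix $f\in\mathcal F_B$. Let $h_{kt}=\mathbf 1\{u_k(x_t)>0\}$, $S_t=\{k:h_{kt}=1\}$ and $N_t=|S_t|$. Define
$$y_t=x_t-D_0-\sum_k(u_k(x_t))_+D_k,\qquad z_t=\sum_k\tau_kh_{kt}D_k.$$
The squared reconstruction error is
$$E_t=\|y_t\|^2-2\langle y_t,z_t\rangle+\|z_t\|^2. \tag{7}$$

Call $t$ *light* if $N_t\le s$. At all other points the loss is one. For light $t$, condition (2) and Gershgorin's theorem give $\|D_{S_t}\|_{\rm op}^2\le B$, where $D_{S_t}$ is the matrix of active atoms. Consequently,
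$$\|z_t\|^2\le B^3,\qquad1+\|y_t\|^2\le C_B\max\{1,E_t\}. \tag{8}$$

Apply (F3) with $\eta=\epsilon/\sqrt s$ to obtain $\tilde u_k$, and set
$$\tilde y_t=x_t-D_0-\sum_k(\tilde u_k(x_t)-\eta)_+D_k.$$
The new coefficients vanish outside $S_t$ and differ from the old ones by at most $2\eta$. Hence $\|\tilde y_t-y_t\|\le2\sqrt B\,\epsilon$ for light $t$.

By a union bound, with probability at least $1/2$ the conclusion of (F1) holds on all of the following subspaces: the span of $x_t$, $D_0$ and $\{D_k:k\in S_t\}$ for each light $t$, and the line through each input and each decoder vector. Fix such a $\Phi$.

#### 2) A Sparse Random Estimate

Let $\Gamma_{kl}=\langle D_k,D_l\rangle$ for $k,l\in[K]$. Let $\Gamma^\circ$ be $\Gamma$ with its entries clipped to $[-B/s,B/s]$, and let $\Gamma^\bullet=\Gamma-\Gamma^\circ$. By (2), each row of $\Gamma^\bullet$ has fewer than $s$ nonzero entries. Applying (2) again gives $\sum_l|\Gamma^\bullet_{kl}|\le B$.

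A *weight of rate $\pi$* equals $1/\pi$ with probability $\pi$ and is zero otherwise. It has mean one and variance $1/\pi-1$. Put $v=s\epsilon^2$, and draw the following independent weights:

- $\delta_k$ and $\delta'_k$ of rate $\min\{1,1/v\}$, each with variance at most $v$;
- $\delta_{kl}$ of rate $\min\{1,|\Gamma^\bullet_{kl}|/v\}$ whenever $\Gamma^\bullet_{kl}\ne0$, with variance at most $v/|\Gamma^\bullet_{kl}|$.

Set the remaining $\delta_{kl}$ to zero. The expected number of nonzero weights is at most $3BK/v$. Define
$$\widehat N_t=\sum_k\delta_kh_{kt},\qquad\widehat Z_t=\sum_{k,l}\tau_k\tau_lh_{kt}h_{lt}\big(\Gamma^\circ_{kl}\delta_k\delta'_l+\Gamma^\bullet_{kl}\delta_{kl}\big),$$
$$\widehat E_t=\|\Phi\tilde y_t\|^2-2\sum_k\delta_k\tau_kh_{kt}\langle\Phi D_k,\Phi\tilde y_t\rangle+\widehat Z_t,$$
$$\hat\ell_t=\min\{1,(\widehat E_t)_++\widehat N_t/s\}.$$

#### 3) Accuracy of the Estimate

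We show that $\mathbb E(\hat\ell_t-\ell_f(x_t))^2\le C_B\epsilon^2$ for every $t$, where the expectation is over the weights.

If $t$ is not light, then $0\le1-\hat\ell_t\le|\widehat N_t-N_t|/N_t$. The second moment of this bound is at most $v/N_t\le\epsilon^2$.

Suppose now that $t$ is light. Then $\operatorname{Var}(\widehat N_t/s)\le vN_t/s^2\le\epsilon^2$. Since $\mathbb E\widehat Z_t=\|z_t\|^2$, the embedding property and the bound on $\|\tilde y_t-y_t\|$ give
$$|\mathbb E\widehat E_t-E_t|\le C_B\epsilon(1+\|y_t\|^2).$$

There are three random sums in $\widehat E_t$. The sum that is linear in the $\delta_k$ has variance at most
$$v\,\frac{B^2}s\,\|\Phi D_{S_t}\|_{\rm op}^2\|\Phi\tilde y_t\|^2\le4B^3\epsilon^2\|\tilde y_t\|^2.$$
The $\Gamma^\bullet$ part of $\widehat Z_t$ has variance at most
$$v\,\frac{B^4}{s^2}\sum_{k,l\in S_t}|\Gamma^\bullet_{kl}|\le B^5\epsilon^2.$$
The $\Gamma^\circ$ part equals $\delta^\top A\delta'$, where $A$ is supported on $S_t\times S_t$ and $|A_{kl}|\le B^3/s^2$. Expanding in the centered weights shows that its variance is at most
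$$v\|A\mathbf 1\|^2+v\|A^\top\mathbf 1\|^2+v^2\|A\|_F^2\le2B^6\epsilon^2+B^6\epsilon^4.$$

These bounds and (8) imply
$$\mathbb E(\widehat E_t-E_t)^2\le C_B\epsilon^2\max\{1,E_t\}^2.$$
For nonnegative $E,E',a$, we also have
$$\big|\min\{1,E'+a\}-\min\{1,E+a\}\big|\le\frac{|E'-E|}{\max\{1,E\}}.$$
Applying this with $E'=(\widehat E_t)_+$, and adding the error in $\widehat N_t/s$, proves the claim.

#### 4) Length of the Description

By Markov's inequality, some realization has at most $12BK/v$ nonzero weights and satisfies $\|\hat\ell-\ell_f\|_n\le C_B\epsilon$. Given the sample and $\Phi$, its vector $\hat\ell$ is determined by three items:

1. the functions $\tilde u_1,\dots,\tilde u_K$;
2. the vectors $\Phi D_0,\dots,\Phi D_K$;
3. for each nonzero weight, its type and indices, the data $(h_{kt})_t$, $\tau_k$ and $D_k$ of the one or two latents involved, and, for a pair, the number $\Gamma^\bullet_{kl}\delta_{kl}$.

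The required entries of $\Gamma^\circ$ are computed from the atoms in item 3.

All real scalars and vectors in items 2 and 3 have norm at most $\max\{2B,s\}$. With the discrete data fixed, $\hat\ell_t$ is built from sums, products of bounded degree, and clipping. It is therefore $(2BKs)^C$-Lipschitz in these real data. Rounding them to Euclidean nets of mesh $\epsilon(2BKs)^{-C}$ changes each $\hat\ell_t$ by at most $\epsilon$ and costs $C_B\Lambda$ bits per coordinate. By Sauer's lemma, each pattern $(h_{kt})_t$ has at most $(n+1)^{d+1}$ possible values.

The three items thus take, respectively,
$$C_B\frac{Ks\Lambda}{\epsilon^2},\qquad C_B\frac{K(s+\Lambda)\Lambda}{\epsilon^2},\qquad C_B\frac{Kd\Lambda}{s\epsilon^2}$$
bits. Let $\mathcal C(\Phi)$ be the set of vectors decoded from all such descriptions. It has the stated size and approximation property. ∎
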